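\documentclass[a4paper,fleqn]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dive}{div}

\title{A short proof of the null-singular-null synthesis for a class of planar $L^\infty$ control problems with $L^1$ constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Molina and Rapaport showed that, for a class of planar control-affine systems, a ``null-singular-null'' feedback gives the lowest peak of one coordinate under an $L^1$ budget. We give a shorter proof, without Green's Theorem. A competing solution is projected onto the singular arc along the uncontrolled flow, and Liouville's formula shows that it spends at least as much as its projection. We keep the sign and boundedness hypotheses of the original result. Boundedness is understood as in the original proof, where it also rules out convergence to the boundary of the domain from within the growth region. The monotonicity hypotheses on that region are not needed, and the flux condition need not be strict.
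\end{abstract}

\section{Introduction}

Control problems whose cost is the maximum of a state variable are seldom solved in closed form, although they admit a Hamilton--Jacobi description \cite{BarronIshii} and state-constrained reformulations \cite{MRR}. One exception is the minimization of the epidemic peak in the SIR model under an $L^1$ budget. Molina and Rapaport \cite{MRsir} showed that one should wait, then hold the prevalence constant, then release the control. In \cite{MR} they extended the optimality of this ``null-singular-null'' (NSN) strategy to a class of planar systems. They first prove that the budget of the strategy decreases with its level. They then locate a hypothetical better solution below the NSN curve, follow it over a possibly infinite time, and join the two curves by an auxiliary controlled trajectory. Green's Theorem is applied to the resulting contour, in the tradition of \cite{Miele}.

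For the SIR model, other methods come from the dual problem of minimizing the budget under a ceiling on the prevalence \cite{MSW,AFG}. The closest to ours is that of Freddi, Goreac, Li and Xu \cite{FGLX}. They express the cost of the strategy through the point where the uncontrolled orbit meets the ceiling, compute this point from the first integral of the model, and check a Hamilton--Jacobi equation. Goreac and Rapaport \cite{GR} transfer this to the peak problem by duality. They also present, still for the SIR model, a monotonicity condition along uncontrolled orbits as an alternative to the condition from Green's Theorem.

We use the same meeting point to prove the general result of \cite{MR}. Our observation is that this point never has to be computed: Liouville's formula gives its velocity, and the flux condition of \cite{MR} bounds that velocity. The argument takes place on a finite time interval. It needs no comparison of curves, no auxiliary trajectory, no contour and no prior monotonicity of the budget, so the hypotheses that served those steps can be dropped.

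\medskip

The problem is the following. The state $z=(x,y)$ obeys
\begin{equation}
\label{sys}
\dot z=f(z)+u\,g(z), \qquad u\in[0,1],
\end{equation}
on a positively invariant set $\D\subset\Rset^2$, where $f=(f_1,f_2)$ and $g=(g_1,g_2)$ are $C^1$ on an open set containing $\D$. Given $K>0$, a measurable control and its solution are \emph{admissible} if
\[
\int_0^{+\infty}u(t)\,dt\le K .
\]
For a given initial condition, one minimizes the \emph{peak} $\sup_{t\ge0}y(t)$ over admissible solutions.

\medskip

Section \ref{secass} states the assumptions and compares them with those of \cite{MR}. Section \ref{secNSN} describes the NSN strategy, and Section \ref{secmain} proves its optimality under the flux condition. Section \ref{secprod}, which the proof does not use, deals with product domains and the examples of \cite{MR}.

\section{Assumptions and preliminaries}
\label{secass}

Let $\D_+$, $\D_0$ and $\D_-$ be the subsets of $\D$ where $f_2$ is positive, zero and negative. Solutions with $u=0$ are called \emph{free}, and $\varphi_s$ denotes the flow of $f$.

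\begin{assum}
\label{ass1}
From any initial condition, the free solution and the admissible solutions with a lower peak are bounded. For one of these solutions that never leaves $\D_+$, this means that it stays in a compact subset of $\D$.
\end{assum}

\begin{assum}
\label{ass2}
The following sign conditions hold:
\begin{enumerate}[label=\roman*.]
\item on $\D_+$, $\;f_1<0$, $\;f_1+g_1\le0$ and $f_2+g_2<0$;
\item on $\D_0$, $\;f_1<0$, $\;g_2<0$ and $\partial_xf_2>0$.
\end{enumerate}
\end{assum}

\begin{rem}
\label{remhyp}
These hypotheses are taken from Assumptions 1.i, 2 and 4 of \cite{MR}. Two of them are written here in the form in which the proof of \cite[Proposition 4.1]{MR} uses them. That proof infers from boundedness that the limit of a solution staying in $\D_+$ is a point of $\D$, whence the second sentence of Assumption \ref{ass1} (see also Lemma \ref{lemprod}). It also reads the growth of $f_2$ in $x$ on $\D_0$ as $\partial_xf_2>0$.

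Sections \ref{secass}--\ref{secmain} use none of the other hypotheses of \cite{MR}. In particular we drop the monotonicity of $f_1,f_2,g_1,g_2$ on $\D_+$, Assumption 3 of \cite{MR}, and the conditions $\partial_yf_2\le0$ and $\nabla f_2\cdot(f+g)\ge0$ on $\D_0$.
\end{rem}

By Assumption \ref{ass2}, on $\D_+\cup\D_0$ one has $g_2<0$ and
\[
\Delta:=\det(g,f)=f_2(f_1+g_1)-f_1(f_2+g_2)<0 .
\]
We use two textbook facts \cite[Chapters IV and V]{Hartman}. First, the flow of a $C^1$ field $f$ is $C^1$, and $M(s)=D\varphi_s(p)$ solves the variational equation $M'=Df(\varphi_s(p))M$. Second, the determinant $w$ of two vector solutions of this equation satisfies Liouville's formula $w'=w\,\dive f(\varphi_s(p))$.

\begin{lem}
\label{lemexit}
Under Assumptions \ref{ass1} and \ref{ass2}:
\begin{enumerate}
\item a free solution that is outside $\D_+$ at some time is in $\D_-$ at all later times;
\item none of the solutions in Assumption \ref{ass1} stays in $\D_+$ forever.
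\end{enumerate}
\end{lem}

\begin{proof}
1. Whenever $f_2$ vanishes along a free solution, its time derivative is $f_1\partial_xf_2<0$.

2. Such a solution would stay in a compact subset of $\D_+\cup\D_0$, on which $f_1\le-\delta<0$. Then
\begin{equation}
\label{drift}
\dot x=(1-u)f_1+u(f_1+g_1)\le-\delta(1-u),
\end{equation}
so $x(t)\le x(0)-\delta(t-K)$ would be unbounded.
\end{proof}

\section{The NSN strategy}
\label{secNSN}

Fix $z_0=(x_0,y_0)\in\D_+$. By Lemma \ref{lemexit}, the free solution from $z_0$ rises strictly until it meets $\D_0$, at a height $y^0_{max}$, and falls afterwards. For $\bar y\in[y_0,y^0_{max}]$, let $(\bar x(\bar y),\bar y)$ be its first point at height $\bar y$. This point depends continuously on $\bar y$. The NSN feedback of \cite{MR} is
\[
\psi_{\bar y}(z):=\begin{cases}
-f_2(z)/g_2(z) & \text{if } y=\bar y \text{ and } z\in\D_+,\\
0 & \text{otherwise.}
\end{cases}
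\]
It takes values in $[0,1)$. We write $\cL(\bar y)$ for the $L^1$ norm of the control that it generates from $z_0$.

The corresponding solution is free up to $(\bar x(\bar y),\bar y)$. As long as it remains in $\D_+$, it then follows the \emph{singular arc}
\begin{equation}
\label{arc}
y=\bar y,\qquad \dot x=-\frac{\Delta}{g_2}<0,\qquad u=\frac{f_2}{\Delta}\,\dot x .
\end{equation}
After that it is free again, so its peak is $\bar y$ by Lemma \ref{lemexit}. If $\cL(\bar y)\le K$, the same lemma shows that the arc ends in finite time. It ends at the first zero $x_h(\bar y)$ of $f_2(\cdot,\bar y)$ met when moving left from $\bar x(\bar y)$, and \eqref{arc} gives the formula of \cite{MR}:
\begin{equation}
\label{calL}
\cL(\bar y)=\int_{\bar x(\bar y)}^{x_h(\bar y)}\frac{f_2}{\Delta}(x,\bar y)\,dx .
\end{equation}

\begin{prop}
\label{proplevel}
Under Assumptions \ref{ass1} and \ref{ass2}, if $\cL(y_0)\ge K$, then $\cL(\bar y)=K$ for some $\bar y\in[y_0,y^0_{max}]$.
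\end{prop}

\begin{proof}
If $\cL(\bar y)>K$, the budget is exceeded on a compact piece of the arc inside $\D_+$, and this persists at nearby levels. If $\cL(\bar y)<K$, the arc reaches $\D_0$ in finite time. It does so transversally, since $\dot x\,\partial_xf_2<0$ there, so its duration and its cost $\cL$ are continuous at $\bar y$. Thus $\{\cL>K\}$ and $\{\cL<K\}$ are disjoint open subsets of $[y_0,y^0_{max}]$. The first misses $y^0_{max}$, where $\cL=0$, and the second misses $y_0$. By connectedness they do not cover the interval.
\end{proof}

\section{Optimality of the synthesis}
\label{secmain}

The next statement contains \cite[Proposition 4.1]{MR}, read as in Remark \ref{remhyp}. There, the inequality \eqref{flux} is required to be strict.

\begin{prop}
\label{mainprop}
Let Assumptions \ref{ass1} and \ref{ass2} hold, let $z_0\in\D_+$ satisfy $\cL(y_0)\ge K$, and suppose that
\begin{equation}
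\label{flux}
\dive\Big(\frac f\Delta\Big)=\partial_x\Big(\frac{f_1}{\Delta}\Big)+\partial_y\Big(\frac{f_2}{\Delta}\Big)\ge0
\qquad\text{on } \D_+\cap\{y\le y^0_{max}\}.
\end{equation}
Then exactly one $\bar y^\star\in[y_0,y^0_{max}]$ satisfies $\cL(\bar y^\star)=K$. The feedback $\psi_{\bar y^\star}$ is optimal, and the minimal peak is $\bar y^\star$.
\end{prop}

\begin{proof}
Let $\bar y$ be any level with $\cL(\bar y)=K$. One exists by Proposition \ref{proplevel}, and $\bar y<y^0_{max}$ because $K>0$. We show that no admissible solution from $z_0$ has a peak below $\bar y$. This proves optimality. It also proves uniqueness, since the lower of two such levels would provide such a solution. Assume then that $z(\cdot)$ is admissible, with control $u(\cdot)$ and $\sup_ty(t)<\bar y$.

\medskip

\noindent\emph{The projection.} Let $\Omega$ be the set of points $p\in\D$ such that $\varphi_\tau(p)\in\D_+\cap\{y=\bar y\}$ for some $\tau>0$. By Lemma \ref{lemexit}, the free solution from such a point stays in $\D_+$ on $[0,\tau]$, where it rises strictly. Hence $\Omega\subset\D_+$ and $\tau$ is unique. Since $f_2(\varphi_\tau(p))>0$, the implicit function theorem shows that $\Omega$ is open in $\D$ and that $\tau$ is a $C^1$ function of $p$.

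The solution $z(\cdot)$ starts in $\Omega$, and by Lemma \ref{lemexit} there is a first time $T<+\infty$ with $z(T)\notin\Omega$. For $t<T$, write $\tau(t)$ for the value of $\tau$ at $z(t)$ and define $\xi(t)$ by
\begin{equation}
\label{proj}
(\xi(t),\bar y)=\varphi_{\tau(t)}(z(t)).
\end{equation}
The function $\xi$ is locally Lipschitz, and $\xi(0)=\bar x(\bar y)$.

\medskip

\noindent\emph{Its velocity.} Fix $t<T$ and put $p=z(t)$. The vectors $D\varphi_s(p)g(p)$ and $D\varphi_s(p)f(p)=f(\varphi_s(p))$ solve the variational equation. Their determinant $w(s)$ satisfies $w'=w\dive f$ and $w(0)=\Delta(p)$, so it is negative. Along the free solution from $p$, condition \eqref{flux} gives
\begin{equation}
\label{liouville}
\frac{d}{ds}\Big(\frac{w}{\Delta}\Big)=w\,\dive\Big(\frac f\Delta\Big)\le0,\qquad 0\le s\le\tau(t).
\end{equation}
Therefore $\theta(t):=w(\tau(t))/\Delta(\xi(t),\bar y)$ belongs to $(0,1]$. Differentiating \eqref{proj} yields, for almost every $t<T$,
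\[
(\dot\xi,0)=(1+\dot\tau)\,f(\xi,\bar y)+u\,D\varphi_\tau(p)g(p).
\]
Take the determinant of both sides with $f(\xi,\bar y)$ and divide by $\Delta(\xi,\bar y)$:
\begin{equation}
\label{key}
\frac{f_2}{\Delta}(\xi,\bar y)\,\dot\xi=\theta u .
\end{equation}
In particular, $\xi$ is non-increasing.

\medskip

\noindent\emph{Its end point.} By Lemma \ref{lemexit}, $\varphi_S(z(T))\in\D_-$ for some $S>0$. By continuity, $\varphi_S(z(t))\in\D_-$ for $t$ close to $T$, and thus $\tau(t)<S$. Choose $t_n\uparrow T$ such that $\tau(t_n)$ converges to some $\sigma$. Then
\[
(\xi(t_n),\bar y)\to q:=\varphi_\sigma(z(T))\in\D_+\cup\D_0 ,
\]
and $\sigma>0$ because $y(T)<\bar y$. Since $z(T)\notin\Omega$, the point $q$ lies in $\D_0$. So $\xi$ moves left from $\bar x(\bar y)$, through points where $f_2(\cdot,\bar y)>0$, to a zero of this function. That zero is $x_h(\bar y)$. Integrating \eqref{key} and using \eqref{calL}, we obtain
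\[
K=\cL(\bar y)=\int_0^T\theta u\,dt\le\int_0^Tu\,dt .
\]
The budget is thus exhausted at time $T$, and the solution is free from then on. At time $T+\sigma$ it passes through $q$, whose height is $\bar y$. This contradicts $\sup_ty(t)<\bar y$.
\end{proof}

\begin{rem}
By \eqref{arc}, the left side of \eqref{key} is the cost of moving along the singular arc together with the projection. So $\theta$ is the efficiency of a control applied now, relative to one applied at the ceiling, and \eqref{flux} ensures that acting early gains nothing. The computation \eqref{liouville} is the classical one for the derivative of a Poincar\'e map, with $1/\Delta$ as a Dulac function. Transporting the control field by a flow is also standard in planar time-optimal control \cite{Sussmann,BoscainPiccoli}.
\end{rem}

\section{The case of product domains}
\label{secprod}

For Lipschitz dynamics on a product of open intervals, the second sentence of Assumption \ref{ass1} follows from the hypotheses listed in \cite{MR}. In this case boundedness in the ordinary sense is enough.

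\begin{lem}
\label{lemprod}
Let $\D=I\times J$ with $I,J$ open intervals, let $f,g$ be Lipschitz on bounded subsets of $\D$, and let Assumption \ref{ass2} hold. Suppose, as in \cite[Assumptions 1 and 2]{MR}, that
\begin{enumerate}[label=\roman*.]
\item each level $y$ that meets $\D_+$ contains exactly one point $(x_h(y),y)$ of $\D_0$;
\item $\partial_yf_2\le0$ on $\D_0$, and $f_1$ decreases in $x$ and in $y$ on $\D_+$.
\end{enumerate}
Then no admissible solution that is bounded in $\Rset^2$ stays in $\D_+$ forever.
\end{lem}

\begin{proof}
Suppose that one does, and let $\eta=\inf_ty(t)$. If $\eta\notin J$, then $\eta$ is the lower end of $J$. The continuous extension of $f_2+g_2$ is non-negative on $I\times\{\eta\}$, for otherwise $u=1$ would drive nearby points out of $\D$. Hence $\dot y\ge u(f_2+g_2)\ge-Cu(y-\eta)$ for some $C>0$. This gives $y(t)-\eta\ge(y(0)-\eta)e^{-CK}$, contrary to the definition of $\eta$. So $\eta\in J$.

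On the levels that meet $\D_+$, one has $f_2>0$ exactly when $x>x_h(y)$, and $x_h'=-\partial_yf_2/\partial_xf_2\ge0$. Since $x(t)\le x(0)$, we get $f_2(x(0),y(t))>0$ for all $t$, and so $f_2(x(0),\eta)\ge0$. As $\partial_xf_2>0$ on $\D_0$, the level $\eta$ meets $\D_+$ too. Therefore $x(t)>x_h(y(t))\ge x_h(\eta)$, and $f_1(z(t))\le f_1(x_h(\eta),\eta)<0$. The estimate \eqref{drift} now contradicts boundedness.
\end{proof}

The lemma applies to the four examples of \cite{MR}, with the biological models taken on the open quadrant. This includes the Contois model, because $xy/(x+y)$ has a bounded gradient there.

\begin{example}
For the SIR model
\[
\dot x=-\beta(1-u)xy,\qquad \dot y=\beta(1-u)xy-\alpha y,
\]
one finds $\Delta=-\alpha\beta xy^2$ and $\Delta\dive(f/\Delta)=-(\beta x-\alpha)=-f_2/y$. Thus \eqref{flux} holds, and \eqref{liouville} shows that $y\,w/\Delta$ is constant along free solutions. Hence $\theta(t)=y(t)/\bar y$: the efficiency of an intervention is proportional to the current prevalence.
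\end{example}

\end{document}
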